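# Correct and Balanced Spectral Partitions of a Species Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer methods for species trees need partitions that are *correct*, in that they cut a single edge, and *balanced*. The SDSR method of Reshef et al. has a correctness guarantee for one spectral partition and a runtime guarantee for another, which is the one it uses. We ask whether a spectral partition can have both properties.

We first prove that the partition used by SDSR is statistically inconsistent under the multispecies coalescent. With infinitely many genes and exact similarities, its Fiedler vector can divide the species into two equal, sharply separated groups while misplacing a fifth of them.

We then show that optimizing the diagonal of the Laplacian gives both properties. For every additive similarity matrix, the resulting semidefinite program has a unique solution. This solution has rank at most two, does not depend on the branch lengths, and locates the centroid of the tree. It yields a consistent recursion of logarithmic depth on every species tree. We also give guarantees for finitely many genes, short sequences and missing data.

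## 1 Introduction

Species trees are now inferred from many genes and for thousands of species. Under the multispecies coalescent (MSC), the histories of individual genes disagree with one another. As a result, natural estimators such as the most frequent gene tree [6] and concatenated maximum likelihood [15] can converge to a wrong tree. Accurate methods are also expensive, so large problems are often divided into smaller ones.

One way to divide a problem is to estimate a preliminary tree and cut it into pieces [12]. Spectral methods partition the species directly from a similarity matrix. Building on a theorem of Fiedler [9], Stone and Griffing [18] and Aizenbud et al. [1] showed that the signs of suitable eigenvectors cut a tree at an edge. Reshef et al. [14] extended this approach to the MSC in their SDSR algorithm.

Two different partitions appear in [14]. The correctness theorems concern the signs of the Fiedler vector of the averaged *unnormalized* Laplacian. That partition cuts at the root, and may split off a single species. The algorithm averages the *normalized* gene Laplacians and applies 2-means with a size constraint. Its runtime analysis rests on this constraint, and its correctness was not analyzed.

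This raises the question of whether a spectral partition can be both correct and balanced. Our contributions are as follows.

- **The SDSR partition is inconsistent.** Its Fiedler vector can be arbitrarily close to the sign vector of a wrong bisection (Theorem 1). A sign error can also occur with six species and a constant population size, even when almost all gene trees have the correct unrooted topology (Theorem 2).
- **The optimal diagonal finds the centroid.** We add to the Laplacian a traceless diagonal matrix that maximizes its Fiedler value. The solution of the dual program identifies the two or three clans at the centroid of the tree, whatever the branch lengths (Theorem 3).
- **The centroid partition is stable.** Its fraction of misplaced species is controlled without any balance assumption, even if each gene is sequenced in only about two species (Theorem 4). The full recursion is consistent (Proposition 1).

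Optimizing the diagonal is a classical idea in graph partitioning, due to Donath and Hoffman [7] and Boppana [4]; see [8, 13] for its semidefinite form. Our contribution is the exact solution on a latent tree. Low-dimensional optimal embeddings also arise when one optimizes the edge weights of a known graph [10]. In phylogenetics, semidefinite embeddings have been used for quartet amalgamation [17] and minimum evolution [16]. The closest such work is by Arvanitakis et al. [2], who recover a tree approximately from linearly many noisy quartets, using a different program.

Section 2 gives the setting and Section 3 the inconsistency results. Sections 4 and 5 describe the centroid algorithm and its cost, and Section 6 gives its guarantees. Section 7 discusses limitations. The longer proofs are in the appendices.

## 2 Problem Setting

Let $\mathcal T$ be a rooted binary species tree with leaves $[m]$, $m\ge4$. The leaves are at time zero, and time increases toward the root. Each edge $e$ has a coalescence rate $\lambda(e)>0$, and the population above the root has rate $\lambda_0>0$. Under the MSC, one lineage starts at each leaf, and each pair of lineages in a population merges at the rate of that population. The genes $g=1,\dots,K$ are independent, and $t^g_{ij}$ is the coalescence time of species $i$ and $j$ in gene $g$.

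**Similarity measure.** Under the GTR substitution model, the exact similarity used in [14] decays exponentially in $t^g_{ij}$. We choose the unit of time so that
$$S^g_{ij}=\exp(-t^g_{ij}),\qquad S^g_{ii}=1 .$$

**Laplacians.** For a symmetric matrix $W$ with degrees $d_i=\sum_jW_{ij}$, let $L(W)=\operatorname{diag}(d)-W$. When the degrees are positive, the normalized Laplacian $\mathcal N(W)$ is the symmetric matrix with
$$x^\top\mathcal N(W)x=\sum_{i<j}W_{ij}\Big(\frac{x_i}{\sqrt{d_i}}-\frac{x_j}{\sqrt{d_j}}\Big)^2. \tag{1}$$
A Fiedler vector is a unit eigenvector for the second smallest eigenvalue. We use this definition also for averages of normalized Laplacians, whose smallest eigenvalue need not be zero.

SDSR computes the Fiedler vector of $\frac1K\sum_g\mathcal N(S^g)$. It clusters the entries by 2-means, requiring at least $\beta m$ species in each part, where $\beta<1/2$.

**Clans and the centroid.** A *clade* is the set of leaves below a node. A *clan* is the set of leaves on one side of an edge. The number of species misplaced by a partition $(P,[m]\setminus P)$ is
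$$\operatorname{err}(P)=\min\{|P\,\triangle\,U| : U\text{ is a clan}\}.$$

In the unrooted tree, either some edge has $m/2$ leaves on each side, or exactly one node has fewer than $m/2$ leaves in each of its three directions. This edge or node is the *centroid*. The clans $A_1,A_2,A_3$ around it are the *central clans*, with $A_3=\emptyset$ in the first case. We order their sizes as $n_1\ge n_2\ge n_3$, so that $m/3\le n_1\le m/2$.

## 3 Inconsistency of the SDSR partition

We first recall why the partition analyzed in [14] is not sufficient for a recursion. The matrix $\mathbb E[S^g]$ takes its smallest value exactly on the pairs separated by the root. Subtracting this value leaves a graph with two components. Hence the Fiedler vector of $L(\mathbb E[S^g])$ is constant on each side of the root, however unequal the sides are.

Moreover, suppose that an outgroup is added to one side, as SDSR requires for merging. The next partition then removes only that outgroup, and the recursion returns to the same subproblem.

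Normalization and the size constraint address this imbalance. The next theorem shows that correctness is lost.

**Theorem 1.** *Fix an integer $k\ge2$ and $\delta>0$, and let $n$ be sufficiently large. Consider any rooted binary topology on $m=10kn$ species of the following form. One side of the root is a clade $C$ of $3kn$ species. The other side consists of disjoint clades $H_1,\dots,H_k$ of $5n$ species each, and a set $B$ of $2kn$ further species. Let $H=H_1\cup\dots\cup H_k$.*

*There is a nonempty open set of divergence times and coalescence rates for which the second eigenvalue of $\mathbb E[\mathcal N(S^g)]$ is simple and its Fiedler vector, suitably signed, satisfies*
$$|\sqrt m\,v_i-1|<\delta\quad(i\in H),\qquad |\sqrt m\,v_i+1|<\delta\quad(i\in B\cup C). \tag{2}$$

The proof is in Appendix A. The clades $H_a$ may be interleaved with the species of $B$ in any way, and the Fiedler vector ignores the arrangement.

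In the construction, each $H_a$ is a tight group of nearly identical species. When a lone species coalesces early with such a group, its degree rises sharply. After normalization, the whole group counts about as much as one neighbor. The species of $B$ are therefore drawn to the many lone species in $C$.

**Corollary 1.** *For every $\beta$, every size threshold and every subroutine, SDSR is inconsistent under the MSC, even with exact similarities. Its first partition can misplace $m/5$ species for all large $K$, almost surely.*

*Proof.* Apply Theorem 1 with $k=2$, $\delta=0.1$ and the topology $(((H_1,B),H_2),C)$, taking $m$ above the threshold. By the law of large numbers, the empirical Fiedler vector eventually satisfies (2).

For the points $\sqrt m\,v_i$, the partition $(H,B\cup C)$ has 2-means cost below $m\delta^2$. In an optimal unconstrained clustering, each half therefore contains a point within $\sqrt2\delta$ of a center. The centers are thus within $2.5\delta$ of $1$ and $-1$, so the optimal clusters are $H$ and $B\cup C$. They have equal sizes and meet the constraint.

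For any clan $U$, either $U$ or its complement is disjoint from one of the clans $H_1\cup B$ and $H_2\cup C$. Each of these two clans has at least $m/5$ species inside $H$ and at least $m/5$ outside it. Hence $\operatorname{err}(H)\ge m/5$. The merging step of SDSR makes $H$ a clan of the output. ∎

On these trees the unnormalized Laplacian gives a correct partition in the ratio $7:3$. The error is therefore caused by normalization.

Theorem 1 uses very unequal population sizes. The next theorem, proved in Appendix B, shows that the signs of the Fiedler vector can be wrong with equal and arbitrarily small populations.

**Theorem 2.** *Let all populations have the same coalescence rate $\lambda>1$, and let $\delta>0$. For the topology $(((1,2),((3,4),5)),6)$ there is a nonempty open set of divergence times such that:*

1. *a gene tree has the unrooted topology of $\mathcal T$ with probability greater than $1-\delta$;*
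2. *the second eigenvalue of $\mathbb E[\mathcal N(S^g)]$ is simple, its eigenvector has no zero entry, and the species with positive entries do not form a clan.*

## 4 The centroid partitioning algorithm

The algorithm keeps the recursive structure of SDSR and replaces its partition. The inputs are the gene alignments, a threshold $\tau\ge4$, and a subroutine for sets of at most $\tau$ species. In Steps 2 and 3, $m$ is the size of the current set.

**Step 1: Averaging.** Compute the average $\hat W$ of the gene similarity matrices, without normalization. This is done once, and later calls use submatrices of $\hat W$.

**Step 2: Embedding.** For $u\in\mathbb R^m$, let
$$\gamma(u)=\min_{x\perp\mathbf 1,\ \|x\|=1}x^\top\big(L(\hat W)+\operatorname{diag}(u)\big)x .$$
Thus $\gamma(0)$ is the usual Fiedler value. Boppana's bound [4] maximizes $\gamma(u)$ subject to $\sum_iu_i=0$. We solve the dual program
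$$\text{minimize }\ \langle L(\hat W),X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{ii}=1\ \ (i\in[m]),\quad X\mathbf 1=0. \tag{3}$$
A feasible $X$ is the Gram matrix of unit vectors $z_1,\dots,z_m$ that sum to zero.

**Step 3: Partitioning.** For each species $a$, put
$$P_a=\{j:X_{aj}>0.9\},\qquad M_a=\{j:0.5\le X_{aj}\le0.9\}.$$
Among the species with $|P_a|\ge m/4$, choose one for which the ambiguous set $M_a$ is smallest, and set $P=P_a$. If there is no such species, let $P$ be any set of $\lfloor m/2\rfloor$ species.

**Step 4: Reconstruction and merging.** This step follows [14]. Add to each part any species of the other part as an outgroup. Reconstruct each enlarged part, by the subroutine if it has at most $\tau$ species and recursively otherwise. Delete the two outgroups and join the nodes to which they were attached.

## 5 Computational complexity

Every row of $X$ sums to zero, and all entries are at least $-1$. Hence $|P_a|\le m/1.9$. For every input, both parts therefore have between $m/4$ and $3m/4$ species.

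A set of size $s\ge5$ produces enlarged parts of size $s'\le 3s/4+1$, so $s'-4\le\frac34(s-4)$. The recursion has depth $O(\log m)$. A partition preserves the sum of $s-2$ over the current sets, and each final set has at least $\max\{3,\tau/4+1\}$ species when $m>\tau$. The subroutine is thus called $O(m/\tau)$ times.

Program (3) can be solved to any prescribed accuracy in polynomial time, although it costs more than one eigenvector computation. The guarantees below are stated for exact solutions.

## 6 Theoretical guarantees under the multispecies coalescent model

We first identify the structure of the expected similarity. We then solve (3) exactly for matrices with this structure, and finally allow sampling error.

### 6.1 Additive similarities

**Definition 1.** A symmetric matrix $W$ is *additive on $\mathcal T$* if there are numbers $a_1,\dots,a_m$, and weights $w_e>0$ on the internal edges of the unrooted tree, such that
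$$W_{ij}=a_i+a_j-\tfrac12\sum_{e\text{ separates }i,j}w_e\qquad(i\ne j).$$

Examples include the negative of a tree metric and the entrywise logarithm of a multiplicative tree similarity. Neither requires a molecular clock. The next lemma is a standard consequence of the MSC; compare [5, 14].

**Lemma 1.** *If $\varphi$ is bounded and strictly decreasing, then $W_{ij}=\mathbb E[\varphi(t^g_{ij})]$ is additive on $\mathcal T$.*

*Proof.* The law of $t^g_{ij}$ depends only on the most recent common ancestor $h$ of $i$ and $j$ in $\mathcal T$. Write $W_{ij}=\omega(h)$, and let $h'$ be the parent of $h$.

If the pair does not merge below $h'$, the conditional mean of $\varphi$ is $\omega(h')$. With positive probability the pair merges earlier, and then $\varphi$ exceeds $\omega(h')$. Hence $\omega(h)>\omega(h')$.

Give the edge $(h,h')$ the weight $\omega(h)-\omega(h')$, and let $a_i$ be half the value of $\omega$ at the parent of leaf $i$. The required sum telescopes. When the root is suppressed, the weights of its edges add. If the merged edge ends at a leaf $i$, its weight is absorbed into $a_i$. ∎

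The lemma covers $\mathbb E[S^g]$. It also covers the expected fraction of matching sites, for sequences of any length. Under GTR with rate matrix $Q$ and stationary law $\pi$, this corresponds to $\varphi(t)=\sum_\alpha\pi_\alpha(e^{2Qt})_{\alpha\alpha}$, which is strictly decreasing by reversibility.

### 6.2 The centroid theorem

**Theorem 3.** *Suppose that $\hat W=W$ is additive on $\mathcal T$.*

1. *Program (3) has a unique solution $X^*$. Its entries equal $1$ within each central clan, and*
$$X^*_{ij}=\frac{n_o^2-n_k^2-n_l^2}{2n_kn_l}\qquad\text{for } i\in A_k,\ j\in A_l,\ \{k,l,o\}=\{1,2,3\}.$$
2. *There is a maximizer $u^*$ of $\gamma$, subject to $\sum_iu_i=0$, such that the vectors attaining $\gamma(u^*)$ are exactly the unit vectors orthogonal to $\mathbf 1$ that are constant on each central clan.*

Geometrically, the optimal unit vectors placed end to end form a triangle with sides $n_1,n_2,n_3$. Such a triangle exists because no central clan contains more than half of the species. If no edge bisects the tree, every actual bisection is incorrect. The relaxation avoids this by using a second dimension.

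*Proof.* Write $x(C)=\sum_{i\in C}x_i$, and let $x\perp\mathbf 1$. If $C$ is one side of an edge $e$, the sum of $x_ix_j$ over ordered pairs separated by $e$ is $-2x(C)^2$. Therefore
$$x^\top Wx=\sum_{C\in\mathcal C}w_C\,x(C)^2+\sum_i(W_{ii}-2a_i)x_i^2 .$$
Here $\mathcal C$ contains the smaller side of each internal edge $e$, with weight $w_C=w_e$. For a bisecting edge it contains both sides, each with weight $w_e/2$. Every member of $\mathcal C$ lies inside a central clan, and every central clan with at least two species belongs to $\mathcal C$.

Now use $x(C)^2=|C|\sum_{i\in C}x_i^2-\sum_{\{i,j\}\subset C}(x_i-x_j)^2$. For some vector $b$ and all $x\perp\mathbf 1$,
$$x^\top L(W)x=\sum_ib_ix_i^2+\sum_{C\in\mathcal C}w_C\sum_{\{i,j\}\subset C}(x_i-x_j)^2. \tag{4}$$
Let $\kappa$ be the mean of the $b_i$. Applying (4) to each coordinate of the vectors $z_i$ gives, for every feasible $X$,
$$\langle L(W),X\rangle=m\kappa+\sum_{C\in\mathcal C}w_C\sum_{\{i,j\}\subset C}\|z_i-z_j\|^2. \tag{5}$$

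Since $n_1\le n_2+n_3$, there are unit vectors $y_1,y_2,y_3$ in the plane with $\sum_kn_ky_k=0$. Setting $z_i=y_k$ on $A_k$ is feasible and attains the value $m\kappa$. By (5), every minimizer is therefore constant on each central clan. The relation $\sum_kn_ky_k=0$ then determines the inner products, which proves part 1.

If $\sum_i u_i=0$, then $m\gamma(u)\le\langle L(W)+\operatorname{diag}(u),X^*\rangle=m\kappa$. By (4), the choice $u^*_i=\kappa-b_i$ attains this bound, with exactly the stated minimizing vectors. ∎

### 6.3 Guarantees for a finite number of genes

Let $\hat S^1,\dots,\hat S^K$ be i.i.d. symmetric matrices with entries in $[0,1]$, whose mean $W$ is additive on $\mathcal T$. By Lemma 1, they may be the exact similarities or the fractions of matching sites. Let $f$ be the smallest weight of an internal edge that cuts off a central clan. At most three edges enter this definition.

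Suppose that each gene is sequenced in each species with probability $p$, independently of everything else. With $\xi^g_i$ the indicator of this event, Step 1 uses
$$\hat W_{ij}=\frac1{Kp^2}\sum_{g=1}^K\xi_i^g\xi_j^g\hat S^g_{ij}\qquad(i\neq j).$$
The diagonal of $\hat W$ plays no role in (3). Put $K_{\rm eff}=Kp\min\{1,pm\}$.

**Theorem 4.** *The first partition satisfies $m/4\le|P|\le3m/4$ and*
$$\frac{\mathbb E[\operatorname{err}(P)]}{m}\le\frac{450}{(f^2K_{\rm eff})^{1/4}} .$$

When $p\ge1/m$, $K_{\rm eff}$ is the expected number of sequences per species. For fixed $f$, a bounded number of sequences per species thus gives any prescribed fraction of misplaced species. This holds even for $p=2/m$, when most pairs of species then share no gene. The proof, in Appendix C, follows Guédon and Vershynin [11] in using Grothendieck's inequality.

**Proposition 1.** *Let $p=1$, and let $f_{\min}$ be the smallest weight of an internal edge. There is a universal constant $c$ such that, if*
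$$K\ge c\,m^2f_{\min}^{-2}\log(m/\epsilon),$$
*then with probability at least $1-\epsilon$ every partition in the recursion is correct. If the subroutine also returns the correct induced trees, the output is the unrooted topology of $\mathcal T$. In particular, the algorithm is consistent whenever its subroutine is.*

**Remark.** The finite-gene bound of [14, Theorem 4] concerns the root partition, assumes exact similarities, and grows with the cube of the imbalance at the root. The bounds above have none of these restrictions. However, for exact recovery from complete data, bottom-up distance methods need only logarithmically many genes in $m$ [5]. Proposition 1 does not improve on that rate.

## 7 Discussion

A spectral partition can be both correct and balanced on every species tree. The usual diagonal of the Laplacian makes the Fiedler vector find the root, while an optimal diagonal makes it find the centroid. Normalizing each gene separately is unsafe because the degrees are correlated with the coalescence times.

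Our counterexamples establish inconsistency, but they do not show how often it occurs on real data. The set of times in Theorem 2 may be narrow, and we do not know whether five species suffice there. We have not run simulations or optimized the constants. A practical comparison with SDSR would need a fast solver for (3), for which the low rank of $X^*$ may be useful.

## Appendix A: Proof of Theorem 1

All degrees of $S^g$ are at least one, so $\mathcal N(S^g)$ is a bounded continuous function of $S^g$. Its mean therefore depends continuously on the law of $S^g$, and on the parameters of the species tree. The conclusion consists of strict inequalities for a simple eigenpair. It is thus enough to prove it for a weak limit of MSC laws.

**A limiting model.** Put $r=5n$, $q=n^{-1/2}$ and $\lambda_0=\varepsilon q$, where $\varepsilon>0$. Send all divergence times to zero. Choose the rates so that the product of rate and duration

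- tends to infinity on the edge above each $H_a$;
- equals $\varepsilon$ on the edge above $H\cup B$;
- tends to zero on all other edges.

Call each $H_a$ a *heavy unit* and each species of $B\cup C$ a *light unit*. In the limit, species in the same unit have similarity one. The units in $H\cup B$ first undergo a rate-one coalescent for a duration $\varepsilon$, in which mergers give similarity one. All remaining lineages then merge at pairwise rate $\varepsilon q$, and a merger at time $t$ gives similarity $e^{-t}$.

Let $\mathcal U$ be the space of vectors that are constant on units. It is invariant under $\mathcal N(S^g)$, which acts as the identity on $\mathcal U^\perp$.

**First order in $\varepsilon$.** Fix $n$ and $x\in\mathcal U$. Suppose that units $a,b$, of sizes $|a|,|b|$, have similarity $s$, and that all other pairs of units have similarity zero. Then (1) equals
$$\Phi_{ab}(s)=|a||b|\,s\Big(\frac{x_a}{\sqrt{|a|+|b|s}}-\frac{x_b}{\sqrt{|b|+|a|s}}\Big)^2 .$$
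Ignoring mergers after time $2\log(1/\varepsilon)$ changes the entries of $S^g$ by at most $\varepsilon^2$. Two or more mergers of units occur before that time with probability $O(\varepsilon^2\log^2(1/\varepsilon))$. With no merger, (1) is zero. Summing over single mergers gives
$$\lim_{\varepsilon\to0}\frac{x^\top\mathbb E[\mathcal N(S^g)]x}{\varepsilon}
=\sum_{\{a,b\}\text{ in }H\cup B}\Phi_{ab}(1)+q\sum_{\{a,b\}}\int_0^1\Phi_{ab}(s)\frac{ds}s=:\Psi(x).$$

For small $\varepsilon$, the eigenvalues on $\mathcal U$ are below those on $\mathcal U^\perp$. It remains to show that, for large $n$, the second eigenvalue of $\Psi$ on $\mathcal U$ is simple and its eigenvector satisfies (2). We then take $\varepsilon$ small.

**Large $n$.** We evaluate the integral for each type of pair.

- For two light units it equals $(\log2)(x_a-x_b)^2$.
- For two heavy units it equals $r(\log 2)(x_a-x_b)^2$. These terms sum to at most $k\|x\|^2$.
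- For $a$ heavy and $b$ light, it is at most
$$\int_0^1\Big(2x_a^2+\frac{2r\,x_b^2}{1+rs}\Big)ds=2x_a^2+2\log(1+r)\,x_b^2 .$$
There are $kr$ light units, so these terms sum to at most $2k\log(1+r)\|x\|^2$.

Here $\|x\|$ is the norm in $\mathbb R^m$. Since $q\log(1+r)\to0$,
$$\begin{aligned}\Psi(x)={}&\frac r2\sum_{\{a,a'\}\text{ heavy}}(x_a-x_{a'})^2+\frac r{r+1}\sum_{a\text{ heavy}}\sum_{b\in B}(x_a-x_b)^2+\frac12\sum_{\{b,b'\}\subset B}(x_b-x_{b'})^2\\&+q\log2\sum_{\{b,b'\}\subset B\cup C}(x_b-x_{b'})^2+o(1)\|x\|^2 .\end{aligned}$$

The form $\Psi$ is exactly invariant under permutations of the heavy units, of $B$, and of $C$. Hence $\mathcal U$ splits into four invariant subspaces.

On zero-sum vectors supported on $H$, the eigenvalue is
$$\frac k2+\frac{2kn}{r+1}+o(1)\ \longrightarrow\ 0.9k .$$
On zero-sum vectors supported on $B$, or on $C$, it is at least $5knq\log2$, which tends to infinity.

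The fourth subspace consists of the vectors with constant values $x_H,x_B,x_C$ on the three sets. On this subspace,
$$\frac{\|x\|^2}m=\frac{x_H^2}2+\frac{x_B^2}5+\frac{3x_C^2}{10},\qquad
\frac{\Psi(x)}m=\frac k5(x_H-x_B)^2+\omega_n(x_B-x_C)^2+o(1)\frac{\|x\|^2}{m},$$
where $\omega_n=\frac35knq\log2\to\infty$. One eigenvalue diverges. The other two eigenpairs converge to those of the first term restricted to the plane $x_B=x_C$. They are $(1,1,1)$ with eigenvalue $0$, and $(1,-1,-1)$ with eigenvalue $0.8k$.

Since $0.8k<0.9k$, the second eigenvalue is simple for large $n$. Its unit eigenvector lies in the fourth subspace, and its three values multiplied by $\sqrt m$ tend to $(1,-1,-1)$. ∎

## Appendix B: Proof of Theorem 2

The proof moves the root so that the Fiedler entries of the clade $\{3,4,5\}$ change sign, and shows that they cannot vanish together.

**Parameters.** Let $A=\{1,2\}$ and $B=\{3,4,5\}$. Place the nodes $(1,2)$ and $(3,4)$ at time $1$, and the ancestor of $B$ at time $c>1$. Place the ancestor of $A\cup B$ at time $t>c$, and the root at time $t+\ell$, where $0\le\ell\le\log4$. Put $\varepsilon=e^{-t}$. We first fix $c$ large and then let $\varepsilon\to0$. All error terms are uniform in $\ell$.

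The gene tree has the correct unrooted topology if $3$ and $4$ merge before time $c$, and each of $A$ and $B$ merges completely before time $t$. For large $c$ and $t$, this proves part 1.

**Decoupling.** Generate three independent genealogies: that of $A$ in permanent isolation, that of $B$ in permanent isolation, and that of three lineages $A,B,6$ started at time $t$. The first two give the similarities within $A$ and within $B$. The third gives the remaining similarities $\varepsilon s_{AB}$, $\varepsilon s_{A6}$ and $\varepsilon s_{B6}$.

This matrix can be coupled to equal $S^g$ unless $A$ or $B$ has not merged completely by time $t$. That event has probability $O(\varepsilon^\lambda)$, and on it the entries differ by at most $\varepsilon$. The map $\mathcal N$ is Lipschitz on these matrices. Decoupling thus changes $\mathbb E[\mathcal N(S^g)]$ by $O(\varepsilon^{1+\lambda})=o(\varepsilon^2)$, and we compute in the decoupled model.

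Let $d_A\in(1,2)$ be the degree within $A$, and let $d_i^B$ be the degree of $i$ within $B$. Define
$$\alpha_1=\mathbb E\,d_A^{-1/2},\quad\alpha_2=\mathbb E\,d_A^{-1},\quad\mu_i=\mathbb E(d^B_i)^{-1/2},\quad\mu_i'=\mathbb E(d^B_i)^{-3/2}.$$
As $c\to\infty$, the ratio $\mu'_5/\mu_5$ tends to one, while $\mu_3'/\mu_3$ tends to a limit below one. Fix $c$ large enough that these ratios differ. Finally, put
$$\sigma=\mathbb E s_{AB},\qquad\sigma'=\mathbb Es_{A6}=\mathbb Es_{B6}=e^{-\ell}\sigma .$$

**The Fiedler vector to leading order.** At $\varepsilon=0$, the mean Laplacian has diagonal blocks $A$, $B$ and $\{6\}$. The block of $B$ is positive definite. Indeed, a null vector would be almost surely proportional to $(\sqrt{d_i^B})_{i\in B}$, but the direction of this vector depends on which pair merges first.

The kernel is therefore spanned by $(e_1+e_2)/\sqrt2$ and $e_6$. By (1), the derivative in $\varepsilon$, compressed to this kernel, is
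$$\Gamma=\begin{pmatrix}\alpha_2(3\sigma+\sigma')&-\sqrt2\,\alpha_1\sigma'\\-\sqrt2\,\alpha_1\sigma'&5\sigma'\end{pmatrix}.$$
Its larger eigenvalue $\nu$ is simple, with a unit eigenvector $(x,-y)$ where $x,y>0$. By first-order perturbation theory, the second eigenvalue of $\mathbb E[\mathcal N(S^g)]$ is simple for small $\varepsilon$, and its eigenvector is
$$v=(x/\sqrt2,\ x/\sqrt2,\ 0,\ 0,\ 0,\ -y)+o(1).$$
With this choice of sign, $v$ is continuous in $\ell$. Symmetry and simplicity give $v_1=v_2$ and $v_3=v_4$.

**The entries on $B$.** Let $G=I-\mathbb E[\mathcal N(S^g)]$, so that $Gv=\theta v$ with $\theta\to1$. Then
$$(\theta I-G_{BB})v_B=F,\qquad F_i=\sum_{j\notin B}G_{ij}v_j .$$
The matrix $G_{BB}$ has positive entries, and its spectral radius is below $\theta$ for small $\varepsilon$. Thus $(\theta I-G_{BB})^{-1}$ has positive entries.

Put $Y=2s_{AB}+s_{B6}$ and $Z=2s_{AB}v_1d_1^{-1/2}+s_{B6}v_6d_6^{-1/2}$. For $i\in B$ we have $d_i=d_i^B+\varepsilon Y$, and $(Y,Z)$ is independent of $d^B_i$. Hence
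$$F_i/\varepsilon=\mu_i\,\mathbb E[Z]-\tfrac{\varepsilon}{2}\mu_i'\,\mathbb E[YZ]+o(\varepsilon). \tag{6}$$
Moreover, $Z$ converges uniformly to $Z_0=\sqrt2\,x\,s_{AB}d_A^{-1/2}-y\,s_{B6}$. The second row of the eigenvalue equation for $\Gamma$ gives $\sqrt2\alpha_1x=(\nu/\sigma'-5)y$, so
$$\mathbb E[Z_0]=y\big(\sigma(\nu/\sigma'-5)-\sigma'\big).$$

At $\ell=0$, the matrix $6\sigma I-\Gamma$ is positive definite, since $6-4\alpha_2>2>2\alpha_1^2$. Thus $\nu<6\sigma$ and $\mathbb E[Z_0]<0$. At $\ell=\log4$, we have $\nu\ge\Gamma_{11}\ge13\sigma'/2$, so $\mathbb E[Z_0]>0$. For small $\varepsilon$, all entries of $v_B$ are therefore negative at $\ell=0$ and positive at $\ell=\log 4$.

**The entries do not vanish together.** Suppose that $v_B=0$ along a sequence $\varepsilon\to0$, $\ell\to\ell^*$. Then $F_3=F_5=0$. Since $\mu'_3/\mu_3\ne\mu'_5/\mu_5$, equation (6) forces $\mathbb E[Z_0]=\mathbb E[YZ_0]=0$ at $\ell^*$.

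Let $R=s_{AB}/\sigma$ and $R'=s_{B6}/\sigma'$. They have the same law, because the coalescence rate is constant. They are not almost surely equal: when $A$ and $B$ merge first, $s_{B6}$ has a continuous conditional law given $s_{AB}$.

The equation $\mathbb E[Z_0]=0$ says that $\sqrt2\alpha_1x\sigma=y\sigma'$. Averaging over the independent variable $d_A$ now gives
$$\mathbb E[YZ_0]=y\sigma'\,\mathbb E\big[(2\sigma R+\sigma'R')(R-R')\big]=\tfrac12y\sigma'(2\sigma-\sigma')\,\mathbb E\big[(R-R')^2\big]>0,$$
a contradiction.

For small $\varepsilon$, the curve $\ell\mapsto(v_3,v_5)$ thus passes from the negative quadrant to the positive quadrant and avoids the origin. At some $\ell\in(0,\log4)$ we must have $v_3v_5<0$. The species with positive entries are then $\{1,2,3,4\}$ or $\{1,2,5\}$, and neither set is a clan. The strict inequalities persist for nearby divergence times. ∎

## Appendix C: Proofs of Theorem 4 and Proposition 1

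Let $X$ be feasible for (3), with unit vectors $z_i$. Let $\bar z_k$ be their mean on $A_k$, and put
$$V_k=\sum_{\{i,j\}\subset A_k}\|z_i-z_j\|^2=n_k^2(1-\|\bar z_k\|^2),\qquad V=V_1+V_2+V_3 ,$$
with $V_3=0$ if $A_3$ is empty. Since $\sum_{i\in A_k}\|z_i-\bar z_k\|^2=V_k/n_k$,
$$\sum_{i\in A_k}\|z_i-\bar z_k\|\le\sqrt{V_k}. \tag{7}$$
Let $i\in A_k$ and $j\in A_l$, where $\{k,l,o\}=\{1,2,3\}$. The triangle inequality and the relation $\sum_kn_k\bar z_k=0$ give
$$|X_{ij}-\langle\bar z_k,\bar z_l\rangle|\le\|z_i-\bar z_k\|+\|z_j-\bar z_l\|,\qquad
\langle\bar z_k,\bar z_l\rangle=X^*_{ij}+\frac{V_k+V_l-V_o}{2n_kn_l}. \tag{8}$$

### C.1 Deterministic bounds

**Lemma 2.** *For every feasible $X$, Step 3 returns a set with $\operatorname{err}(P)\le30\sqrt V$.*

*Proof.* Complements of clans are clans, so $\operatorname{err}(P)\le m/2$. We may therefore assume $60\sqrt V<m$.

Call $i\in A_k$ *typical* if $\|z_i-\bar z_k\|\le1/5$ and $n_k\ge5\sqrt V$. By (7), each central clan has at most $5\sqrt V$ atypical species. In total there are at most $15\sqrt V<m/4$.

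Typical species in the same central clan satisfy $\|z_i-z_j\|\le0.4$, and hence $X_{ij}\ge0.92$. If $i\in A_1$ and $j\notin A_1$ are typical, then $X^*_{ij}\le0$, and (8) gives $X_{ij}\le0.4+0.02$.

The clan $A_1$ has at least $m/3-m/12=m/4$ typical species. Each of them is eligible in Step 3, and its ambiguous set contains only atypical species. The chosen species $a$ therefore has $|M_a|\le15\sqrt V$.

Let $U$ be the union of the central clans that have a typical member in $P_a$. Every typical member of $P_a$ lies in $U$. Every typical $j\in U$ has $X_{aj}>0.9-0.4$, so it lies in $P_a\cup M_a$. Hence $|P_a\triangle U|\le30\sqrt V$.

The set $U$ is nonempty, since $|P_a|\ge m/4$. If $U=[m]$, then more than $3m/4$ entries of row $a$ exceed $1/2$, and the row cannot sum to zero. So $U$ is a central clan or the complement of one. ∎

Let $E$ be the matrix $\hat W-W$ with its diagonal set to zero. Write $\|E\|_{\max}=\max_{i,j}|E_{ij}|$ and $\|E\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^m}x^\top Ey$.

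**Lemma 3.** *If $W$ is additive and $X$ solves (3), then*
$$V\le\frac{8\|E\|_{\infty\to1}}f\qquad\text{and}\qquad\sqrt V\le\frac{16m\|E\|_{\max}}f .$$

*Proof.* By (5) and the optimality of $X$,
$$\tfrac f2V\le\langle L(W),X-X^*\rangle\le\langle E,X-X^*\rangle .$$
Grothendieck's inequality states that $|\langle E,X'\rangle|\le2\|E\|_{\infty\to1}$ for every Gram matrix $X'$ of unit vectors; see [11]. Applying it to $X$ and $X^*$ gives the first bound.

For the second bound, sum $|X_{ij}-X^*_{ij}|$ over all ordered pairs. Pairs within central clans contribute $V$. By (7) and (8), the other pairs contribute at most $2m\sqrt{3V}+3V$. Since $V\le m^2$, the total is at most $8m\sqrt V$. ∎

### C.2 Proof of Theorem 4

We use the following consequence of symmetrization and the sub-Gaussian maximal inequality [3]. For independent integrable variables $\eta_\alpha$ and a finite set $\mathcal F$ of coefficient vectors,
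$$\mathbb E\max_{c\in\mathcal F}\sum_\alpha(\eta_\alpha-\mathbb E\eta_\alpha)c_\alpha\le2\sqrt{2\log|\mathcal F|}\ \mathbb E\max_{c\in\mathcal F}\Big(\sum_\alpha\eta_\alpha^2c_\alpha^2\Big)^{1/2}. \tag{9}$$

Put $\eta^g_i=\xi^g_i/p$. Off the diagonal, write $E=E'+E''$, where
$$E'_{ij}=\frac1K\sum_g\hat S^g_{ij}-W_{ij},\qquad E''_{ij}=\frac1K\sum_g(\eta_i^g\eta_j^g-1)\hat S^g_{ij}.$$
Each entry of $E'$ has mean zero and variance at most $1/(4K)$. Hence $\mathbb E\|E'\|_{\infty\to1}\le m^2/(2\sqrt K)$.

The matrix $E''$ has zero diagonal. It therefore equals four times the average of its restrictions to $I\times I^c$ over all subsets $I\subset[m]$. Fix $I$, and write
$$\eta^g_i\eta^g_j-1=(\eta^g_i-1)\eta^g_j+(\eta^g_j-1).$$

For the first summand, condition on the matrices $\hat S^g$ and on the $\eta^g_j$ with $j\notin I$. There are $2^m$ choices of signs $x\in\{\pm1\}^I$, $y\in\{\pm1\}^{I^c}$. For each choice, the coefficient of $\eta^g_i-1$ has absolute value at most $R_g/K$, where $R_g=\sum_{j\notin I}\eta^g_j$.

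We have $\mathbb E(\eta^g_i)^2=1/p$ and $\mathbb ER_g^2\le m^2+m/p$. By (9) and Jensen's inequality, this part has expected norm at most
$$2\sqrt{2m\log2}\,\Big(\frac{m(m^2+m/p)}{Kp}\Big)^{1/2}\le\frac{4\sqrt{\log2}\;m^2}{\sqrt{K_{\rm eff}}}.$$
The second summand satisfies the same bound, with $m$ in place of $R_g$. Altogether,
$$\mathbb E\|E\|_{\infty\to1}\le\Big(32\sqrt{\log2}+\tfrac12\Big)\frac{m^2}{\sqrt{K_{\rm eff}}}\le\frac{28m^2}{\sqrt{K_{\rm eff}}}.$$

Lemmas 2 and 3 now give
$$\mathbb E[\operatorname{err}(P)]\le30\sqrt{\mathbb EV}\le450\,m\,(f^2K_{\rm eff})^{-1/4}.$$
The size bounds were shown in Section 5. ∎

### C.3 Proof of Proposition 1

By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ we have $\|E\|_{\max}<f_{\min}/(480m)$.

The restriction of $W$ to any set of species is additive on the induced tree. Each internal edge of that tree is a path of internal edges of $\mathcal T$, so its weight is at least $f_{\min}$. On the event above, Lemmas 2 and 3 give $\operatorname{err}(P)<1$ in every call. Every partition is therefore correct.

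For a correct partition, each outgroup attaches to the induced tree at the endpoint of the edge that was cut. Step 4 restores this edge, and induction on the recursion completes the proof. ∎
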